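# Metric regularity of a sum via nested balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the set-valued Lyusternik–Graves theorem of Dmitruk and Kruger: if $F$ and $G$ act from a complete metric space into a normed space, $F$ has closed graph and $G$ has complete graph, then the rate of global metric regularity of $F+G$ is at least that of $F$ minus the Lipschitz modulus of $G$. The proof rests on one inclusion between two balls in the graph of $G$. It sums no series and uses no variational principle or fixed point theorem. It also applies when the regularity and Lipschitz estimates hold only on a suitable ball. The remaining recursion cannot be dispensed with, in the sense that over ZF the theorem is equivalent to the principle of dependent choices.

**Keywords:** metric regularity; Lyusternik–Graves theorem; set-valued mapping; nested balls

**AMS Subject Classification:** 49J53; 47H04; 54E50

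## 1. Introduction

Metric regularity owes much of its usefulness to its stability: it can be verified for a simple mapping and then transferred to nearby ones. The Lyusternik–Graves theorem is the basic statement of this kind (see the survey [9]).

A set-valued mapping $F:X\rightrightarrows Y$ between metric spaces is (globally) *metrically regular* if, for some $a>0$,

$$a\,d(x,F^{-1}(v))\le d(v,F(x)),\qquad \forall x\in X,\ v\in Y. \tag{1}$$

Milyutin [4] showed that adding a single-valued Lipschitz function lowers the rate of regularity by at most the Lipschitz constant. Dmitruk and Kruger [3, Theorem 2.1] proved this with both summands set-valued, with values in a normed space which need not be complete. Their theorem is the subject of this note.

The proofs of such results known to us fall into three groups.

(i) *Direct iteration.* Successive approximations are constructed, their steps are bounded inductively, and a series is summed [3, 4]. This scheme is abstracted in the induction theorems of Pták and Khanh (see [11]) and remains in use [8].

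(ii) *Fixed points.* The result is derived from a coincidence or fixed point theorem [1, 5] in the spirit of Nadler's [13]. The iteration and its estimates then move into the proof of that theorem.

(iii) *Ekeland's variational principle.* It is applied either directly on a product space [6, 7] or through a general regularity criterion [9]. The principle has its own iterative proof, with a nearly optimal choice at each step.

The proof in Section 2 starts from the definition of completeness and checks only that a ball of a certain kind contains a smaller ball of the same kind. This inclusion gives both the convergence and the sharp constant.

The ingredients have precedents. The choice of the next centre is Lyusternik's step, in the form used in [3]. Families of balls closed under passing to inner balls occur in [4]. Weighted maximum metrics on graphs are used systematically by Ioffe [9]. The closest argument known to us is the proof of Banach's contraction principle by K. and F.-V. Kuhlmann [12], based on the nested balls with centres $x$ and radii $d(x,f(x))/(1-c)$, where $c$ is the contraction constant. Our contribution is a family of balls in the graph of the perturbation to which the whole of [3, Theorem 2.1] reduces. We have not found this proof in the literature.

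Section 3 gives the version on a prescribed ball. Section 4 shows that some principle of successive choice is needed in every proof. Neither section is used in Section 2.

We write $B_t(z)$ for the closed ball with centre $z$ and radius $t$, and put $d(z,\emptyset)=\infty$. The graph of $F$ is $\operatorname{gph}F=\{(x,v):v\in F(x)\}$, and $F^{-1}(v)=\{x:v\in F(x)\}$. The sum of mappings is $(F+G)(x)=\{v+w:v\in F(x),\ w\in G(x)\}$.

## 2. Nested balls and the Lyusternik–Graves theorem

We use the two constants of [3]. The *rate of regularity* $r[F]$ is the supremum of all $a>0$ satisfying (1), and is $0$ if there are none. The *Lipschitz modulus* $l[G]$ of $G:X\rightrightarrows Y$ is the infimum of all $b>0$ such that

$$d(w,G(x'))\le b\,d(x,x'),\qquad \forall x,x'\in X,\ w\in G(x), \tag{2}$$

and is $\infty$ if there are none.

**Theorem 2.1** ([3])**:** *Let $X$ be a complete metric space, $Y$ a normed linear space, and $F,G:X\rightrightarrows Y$. Assume that $\operatorname{gph}F$ is closed and that*

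*(C) whenever $w_n\in G(x_n)$, $x_n\to\hat x$ and $\{w_n\}$ is a Cauchy sequence, $\{w_n\}$ converges to a point of $G(\hat x)$.*

*Then*

$$r[F+G]\ge r[F]-l[G].$$

The statement has content only when $l[G]<r[F]$, and asserts nothing if both constants are infinite.

**Proof:** Fix $y\in Y$ and numbers $l[G]<b<a<r[F]$, so that (1) and (2) hold. Give $\operatorname{gph}G$ the metric

$$\rho\big((x,w),(x',w')\big)=\max\{d(x,x'),\ \|w-w'\|/b\}.$$

It is complete by (C) and the completeness of $X$. Call a ball $B_t(x,w)$ in this space *admissible* if

$$d(y-w,F(x))<(a-b)\,t. \tag{3}$$

*Every admissible ball $B_{as}(x,w)$ contains an admissible ball of radius $bs$.* Indeed, (1) and then (2) provide points

$$
\begin{aligned}
x'&\in F^{-1}(y-w) &&\text{with}\quad d(x,x')<(a-b)\,s,\\
w'&\in G(x') &&\text{with}\quad \|w-w'\|<(a-b)\,bs.
\end{aligned}
$$

The point $(x',w')$ is within $as-bs$ of $(x,w)$, so $B_{bs}(x',w')\subset B_{as}(x,w)$. The smaller ball is admissible because $d(y-w',F(x'))\le\|w-w'\|$.

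Now let $x\in X$ and $d(y,(F+G)(x))<(a-b)t$. Then $B_t(x,w)$ is admissible for some $w\in G(x)$, and so it starts a nested sequence of admissible balls with radii tending to $0$. By completeness, their centres $(x_n,w_n)$ converge to some $(\hat x,\hat w)\in B_t(x,w)$. Since $d(y-w_n,F(x_n))\to0$ by (3) and $\operatorname{gph}F$ is closed, $y-\hat w\in F(\hat x)$. Thus $y\in(F+G)(\hat x)$ and $d(x,\hat x)\le t$.

Taking the infimum over $t$ gives $r[F+G]\ge a-b$. Let $a\uparrow r[F]$ and $b\downarrow l[G]$. □

**Remark 1:** The proof in [3] carries three sequences and four relations through an induction. It derives the Cauchy property from two geometric bounds, sums a series to obtain the constant, and treats zero residual separately. Here the single condition (3) is propagated. The centres form a Cauchy sequence because the balls are nested, and the distance estimate says only that the limit lies in the first ball. The centres are still Lyusternik iterates: what has been simplified is their analysis.

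**Remark 2:** The balls are taken in $\operatorname{gph}G$ rather than in $X$ because $F+G$ need not have closed graph, or even closed values. An example is $X=Y=\mathbb R$, $F(x)=x+\mathbb Z$, $G(x)=\sqrt2\,\mathbb Z$. Keeping track of $w$ lets us pass to the limit in each summand separately.

**Remark 3:** Completeness of $X$ and condition (C) were used only through the completeness of $\operatorname{gph}G$. The norm can be replaced by any translation invariant metric on $Y$, so the extension mentioned in [3, Section 2, Remark 3] is covered as well.

## 3. Regularity on a prescribed ball

The construction never leaves the first ball, so the estimates (1) and (2) are needed only there.

**Theorem 3.1:** *Let $X$ be a metric space, $Y$ a normed linear space, and $F,G:X\rightrightarrows Y$, with $\operatorname{gph}F$ closed. Let $0<b<a$, $t>0$, $y\in Y$ and $w_0\in G(x_0)$. Assume that the set*

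$$K=\operatorname{gph}G\cap\big(B_t(x_0)\times B_{bt}(w_0)\big)$$

*is complete and that, for all $(x,w)\in K$ and $x'\in B_t(x_0)$,*

$$a\,d(x,F^{-1}(y-w))\le d(y-w,F(x)),\qquad d(w,G(x'))\le b\,d(x,x'). \tag{4}$$

*If $d(y-w_0,F(x_0))<(a-b)t$, then $y\in(F+G)(\hat x)$ for some $\hat x\in B_t(x_0)$.*

**Proof:** Repeat the previous proof, starting from the admissible ball $K=B_t(x_0,w_0)$ and using only balls $B_{as}(x,w)$ with

$$\rho\big((x_0,w_0),(x,w)\big)+as\le t.$$

The centre of such a ball belongs to $K$, and the point $x'$ chosen for it belongs to $B_t(x_0)$. Hence (4) justifies both choices. The centre moves by less than the radius decreases, so the new ball satisfies the same restriction. All centres lie in the complete set $K$, and the passage to the limit is unchanged. □

**Remark 1:** The points $y-w$ in (4) must stay in the region where $F$ is regular. In particular, the sum cannot in general be regular on balls of the same radius as $F$. Take $X=Y=\mathbb R$, $F(x)=\max\{-1,\min\{x,1\}\}$ and $g=-F/2$. Then (1) holds with $a=1$ for $x,v\in[-1,1]$, and $l[g]=1/2$, but $(F+g)^{-1}(1)=\emptyset$. Thus the fixed-radius estimate of [3, Theorem 2.4] needs an additional restriction. This does not affect Theorem 2.1.

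## 4. Dependent choices

One may ask whether the recursion in Section 2 can be removed too. The *principle of dependent choices* (DC) says the following: if $R$ is a relation on a nonempty set $S$ and every $s\in S$ has some $s'$ with $sRs'$, then there is an infinite chain $s_0Rs_1Rs_2\dots$ Applying it to finite chains shows that $s_0$ may be prescribed. Provided that Zermelo–Fraenkel set theory (ZF) is consistent, DC is not provable in it, even with countable choice added [10, Chapter 8].

Ekeland's principle is known to be equivalent to DC [2, 14], and the next proposition is the analogue for Theorem 2.1. Here "complete" means that Cauchy sequences converge, and "closed" that the complement is open.

**Proposition 4.1:** *In ZF, Theorem 2.1 is equivalent to DC. Its special case in which $X=Y$ is a Banach space and $F(x)=\{-x\}$ already implies DC.*

**Proof:** The proof of Theorem 2.1 uses choice only to form the nested sequence, and DC suffices for that.

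Conversely, suppose that $S$ and $R$ satisfy the hypothesis of DC but admit no infinite chain. Let $X=Y=\ell^\infty(\mathbb N\times S)$, where $\mathbb N=\{0,1,\dots\}$, and put $h(u)=1-\|u\|$. Let $M$ consist of all $u\ge0$ with $\|u\|\le1$ such that, for every $n$,

- $\sup_s u(n,s)=\max\{2^{-n}-h(u),0\}$;
- $u(n,s)\,u(n,s')=0$ whenever $s\ne s'$;
- $u(n,s)\,u(n+1,s')=0$ unless $sRs'$.

The set $M$ is closed and contains $0$. For $u\in M$, each row $n$ with $2^{-n}>h(u)$ has exactly one nonzero entry $u(n,s_n)=2^{-n}-h(u)$, and the other rows vanish. The elements $s_n$ form a chain, which must be finite. Hence $h>0$ on $M$.

Let $u\in M$ and $0<\lambda\le h(u)$. Extend the chain of $u$ to the finitely many $n$ with $2^{-n}>\lambda$, which needs no choice axiom. Put $u'(n,s_n)=2^{-n}-\lambda$ for these $n$, and let $u'$ vanish elsewhere. Then

$$u'\in M,\qquad h(u')=\lambda,\qquad \|u-u'\|\le h(u)-\lambda. \tag{5}$$

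Define

$$\psi(x)=\tfrac14\big(|h(x)|+d(x,M)\big),\qquad G(x)=\{u\in M:\ h(u)\le\psi(x)\}.$$

The function $\psi$ is positive and Lipschitz with constant $1/2$. The graph of $G$ is closed, so (C) holds. Also $G(0)\neq\emptyset$, by (5) with $u=0$ and $\lambda=1/4$. If $u\in G(x)\setminus G(x')$, then (5) with $\lambda=\psi(x')$ gives

$$d(u,G(x'))\le h(u)-\psi(x')\le\psi(x)-\psi(x')\le\tfrac12\|x-x'\|.$$

Thus $l[G]\le1/2$. For $F(x)=\{-x\}$ we have $r[F]=1$, so Theorem 2.1 yields $r[F+G]\ge1/2$. Since $(F+G)(0)\ne\emptyset$, it follows that $(F+G)^{-1}(0)\neq\emptyset$, that is, $x\in G(x)$ for some $x$. Then $x\in M$ and $0<h(x)\le\psi(x)=h(x)/4$, a contradiction. □

Every proof of Theorem 2.1 must therefore rely on DC or on a result implying it.
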